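# Folded Liftings and Large Shadows of Even-Dimensional Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct polars of neighborly polytopes with large 2-dimensional projections ("shadows"). They improve the lower bound of Amenta and Ziegler for the maximal number of vertices of a shadow of a $d$-polytope with $n$ facets:

- For $d=4$ and all $n\ge5$, a shadow can have two thirds of the number of vertices permitted by the Upper Bound Theorem. The earlier fraction tends to one half.
- For every fixed even $d\ge4$ the leading constant, as $n\to\infty$, increases. The gain is a factor of at least $\frac13\cdot1.344^{d/2}$.
- For every fixed ratio $n/d>2$ the base of the exponential lower bound, as $d\to\infty$, increases.

The same bounds hold for the worst case of the shadow vertex pivot rule. They do not meet the upper bound. For projections to more than $d/2$ dimensions, with $d$ even and fixed, we show that the Upper Bound Theorem is attained up to terms of lower order.

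## 1 Introduction

In 1955, Gass and Saaty [3] described how to follow the optimum of a linear program while the objective function moves along a line. The vertices met on the way remain vertices when the feasible polytope is projected to a plane. How many of them can there be?

As in [1], let $H_{\ell\text{-sh}}(d,n)$ be the largest number of vertices of an $\ell$-dimensional projection of a $d$-polytope with at most $n$ facets. Then $H_{2\text{-sh}}(d,n)$ is also the worst-case number of vertices visited by the shadow vertex pivot rule [1, Lemma 2.9]. Clearly
$$H_{2\text{-sh}}(d,n)\ \le\ H_{\ell\text{-sh}}(d,n)\ \le\ M(d,n)\qquad(2\le \ell\le d),$$
where $M(d,n)$ is the largest number of vertices of the polytope itself.

**Theorem 1.1 (Upper Bound Theorem, even case; McMullen [8])**
*For $n>2k$ one has $M(2k,n)=\frac{n}{n-k}\binom{n-k}{k}$, and the polars of neighborly polytopes attain this number. For fixed $k$ it equals $n^k/k!+O(n^{k-1})$.*

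Amenta and Ziegler showed, by deforming products of polygons, that planar shadows reach the same order of magnitude.

**Theorem 1.2 (Shadows of deformed products; Amenta & Ziegler [1, Thm. 5.2, Cor. 5.3])**
*If $s\ge4$ is even, then $H_{2\text{-sh}}(d+2,n+s)\ge s\,H_{2\text{-sh}}(d,n)$. Consequently*
$$H_{2\text{-sh}}(2k,n)\ \ge\ \Big(2\Big\lfloor\frac n{2k}\Big\rfloor\Big)^k\qquad\text{for } n\ge4k.$$

The leading constants $1/k^k$ and $1/k!$ are exponentially far apart, and neither of the two standard families of polytopes can narrow the gap. A product of $k$ polygons has at most $(n/k)^k$ vertices altogether. The polar of a cyclic $2k$-polytope has enough vertices, but for $k\ge2$ only $O(n^{k-1})$ of them can appear in a planar shadow [1, Thm. 5.14]. Related results were obtained

- by Murty [9] and Goldfarb [4], who found exponentially large shadows for $n=2d$,
- by Shewchuk [14], who gave a second construction of order $n^{\lfloor d/2\rfloor}$,
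- by Pfeifle [11] and Pfeifle & Ziegler [12] for arbitrary increasing paths, which can have $M(d,n)$ vertices for $d=4$, but not for $(d,n)=(6,9)$,
- and by Black & Xue [2], who constructed linear programs on which every shadow path from the minimum to the maximum is exponentially long.

We know of no earlier improvement of Theorem 1.2 in fixed even dimension or for fixed $n/d$. Our main result provides one. Let $A_k=1,3,25,543,29281,\dots$ (for $k=1,2,\dots$) be the number of acyclic digraphs on $k$ labeled nodes, and put
$$V_k\ :=\ \frac{A_k}{k!\,2^{\binom k2}}.$$

**Theorem 1.3 (Large shadows)**

(i) *For $k\ge2$ and $n\ge3(k+1)$ there is a simple $2k$-polytope with $n$ facets that has a planar shadow with at least*
$$V_k\Big(2\Big\lfloor\frac n{k+1}\Big\rfloor-4\Big)^k\ \ \ge\ \ 1.344^k\Big(\Big\lfloor\frac n{k+1}\Big\rfloor-2\Big)^k$$
*vertices.*

(ii) *For $n\ge5$ there is a simple $4$-polytope with $n$ facets that has a planar shadow with at least $\lfloor (n-1)(n-2)/3\rfloor\ge\frac23M(4,n)$ vertices.*

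*In both cases the polytope can be chosen polar to a neighborly polytope.*

Thus the smallness of the shadows of polars of cyclic polytopes is not caused by neighborliness. The resulting lower bounds for $\liminf_{n\to\infty}H_{2\text{-sh}}(d,n)/M(d,n)$, rounded down, are as follows.

| $d$ | 4 | 6 | 8 | 10 | 20 |
|---|---|---|---|---|---|
| Theorem 1.2 | 0.5 | 0.222 | 0.093 | 0.038 | 0.00036 |
| Theorem 1.3 | 0.666 | 0.390 | 0.217 | 0.117 | 0.00468 |

The construction also improves the exponential growth rate for each fixed ratio $n/d>2$ (Corollary 4.5). For shadows of higher dimension, a variant determines the leading constant (Theorem 4.6):
$$H_{\ell\text{-sh}}(2k,n)\ =\ \frac{n^k}{k!}+O(n^{k-1})\qquad\text{for fixed }k\ge2\text{ and }k<\ell\le2k .$$

Our basic operation (Section 3) is a pair of lexicographic liftings. That such pairs produce neighborly polytopes is due to Padrol [10], who works with the Gale dual; see also Gonska & Padrol [5]. Steering each pair of coordinates by inequalities of alternating signs goes back to Klee & Minty [7] and to [1].

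The new step is to reorder the inequalities between two liftings, by a kind of folding. In a deformed product each inequality belongs to a single factor. In the folded construction (Section 4), half of the inequalities that are used at one level can serve at the level below as well.

## 2 Some Preliminaries

### 2.1 Polytopes

A polytope is *$k$-neighborly* if any $k$ of its vertices form the vertex set of a face. We use the fact that a $k$-neighborly polytope of dimension less than $2k$ is a simplex [6, Sect. 7.1]. Applied to the facets, it shows that a $k$-neighborly $2k$-polytope is simplicial. Such a polytope is called *neighborly*.

A projection never has more vertices than the polytope itself, so $H_{\ell\text{-sh}}(d,n)$ is nondecreasing in $\ell$. Taking a pyramid whose apex projects into the shadow of its base gives
$$H_{2\text{-sh}}(d+1,n+1)\ \ge\ H_{2\text{-sh}}(d,n).\tag{1}$$

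### 2.2 Faces and Frames

We work with homogeneous inequalities. A *system* on $\mathbb R^r$ is a finite family $(f_e)_{e\in E}$ of linear forms. Its *cone* is $C=\{z: f_e(z)\ge0\text{ for all }e\in E\}$.

**Definition 2.1 (Faces and frames)**
A set $S\subseteq E$ is a *face* of the system if the forms $f_e$, $e\in S$, are linearly independent, and some vector $z$, a *witness*, satisfies $f_e(z)=0$ for $e\in S$ and $f_e(z)>0$ for $e\notin S$.

A set $B\subseteq E$ is a *frame* for a linear form $c$ if the forms $f_e$, $e\in B$, are a basis of $(\mathbb R^r)^*$, and all coordinates of $c$ in this basis are positive.

A face $S$ defines the face $C_S=\{z\in C: f_e(z)=0\text{ for }e\in S\}$ of the cone. It has dimension $r-|S|$, and it determines $S$. Every subset $S'$ of a face $S$ is a face: add to the witness a small vector on which the forms in $S'$ vanish and those in $S\setminus S'$ are positive.

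**Lemma 2.2 (Passing to a limit)**
*Let a system and a form $c$ depend on a parameter $T$. Suppose that they converge as $T\to\infty$, after an invertible linear substitution and a positive rescaling of the individual forms, both of which may depend on $T$. Then every face of the limit system is a face for all large $T$. Every frame for the limit of $c$ is a frame for $c$ for all large $T$.*

**Proof.** Substitutions and rescalings change neither faces nor frames. Linear independence is an open condition. The common kernel of independent forms varies continuously, so after a small perturbation it contains a vector close to the old witness. The coordinates of a form in a basis vary continuously as well. □

### 2.3 Projections

The next lemma is a version, for cones, of the usual criterion for a face to survive a projection; compare Ziegler [16].

**Lemma 2.3 (Preserved edges)**
*Consider a system on $\mathbb R^{d+1}$ whose cone $C$ is full-dimensional and pointed, and a linear surjection $\pi:\mathbb R^{d+1}\to\mathbb R^{\ell+1}$. Let $\mathcal B$ be a nonempty family of faces of size $d-1$ such that for each $B\in\mathcal B$*

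(a) *some combination $\sum_{e\in B}\mu_ef_e$ with all $\mu_e>0$ vanishes on $\ker\pi$, and*

(b) *$\pi$ is injective on the common kernel of the forms $f_e$, $e\in B$.*

*Then $C$ is the cone over a $d$-polytope $P$ such that $\pi(P)$ is an $\ell$-polytope and the following holds. For each $B\in\mathcal B$, the edge $P\cap C_B$ is mapped bijectively to an edge of $\pi(P)$, and it is the full preimage in $P$ of that edge.*

**Proof.** Write the combination in (a) as $\lambda_B\circ\pi$. It is nonnegative on $C$, and its zero set in $C$ is $C_B$. Hence $\pi(C_B)$ is a face of $\pi(C)$ whose preimage in $C$ is $C_B$. By (b) this face is isomorphic to $C_B$, so it is $2$-dimensional and pointed.

A polyhedral cone with a pointed face is pointed. So there is a linear form $\lambda$ that is positive on $\pi(C)\setminus\{0\}$. Moreover $C\cap\ker\pi\subseteq C_B\cap\ker\pi=\{0\}$. Thus $\lambda\circ\pi$ is positive on $C\setminus\{0\}$, and $P:=\{z\in C:\lambda(\pi z)=1\}$ has the required properties. □

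## 3 Parabolic Liftings

**Definition 3.1 (Parabolic liftings)**
Let $(f_e)_{e\in E}$ be a system on $\mathbb R^r$. Choose distinct positive *exponents* $x_e$, *signs* $\sigma_e\in\{+1,-1\}$, and a number $T>1$. Put $t_e:=\sigma_eT^{x_e}$. The *lifting* of the system is the system on $\mathbb R^{r+2}$ given by
$$\hat f_e(\xi,q,p)\ :=\ f_e(\xi)-t_e\,q+t_e^2\,p\qquad(e\in E).$$

In the next two lemmas the original system, the exponents and the signs are fixed, and $T\to\infty$.

**Lemma 3.2 (Faces of liftings)**
*Let $S$ be a face, and let $a\in E$ satisfy $x_a>x_e$ for all $e\in S$. For all large $T$:*

(i) *$S\cup\{a\}$ is a face of the lifting.*

(ii) *If $b$ has the smallest exponent among the elements with $x_b>x_a$ and $\sigma_b=\sigma_a$, then $S\cup\{a,b\}$ is a face of the lifting.*

**Proof.** Let $z$ be a witness for $S$. Since $a\notin S$, we have $f_a(z)>0$.

(i) Substitute $q=q'/t_a$ and $p=p'/t_a^2$, so that
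$$\hat f_e=f_e-\frac{t_e}{t_a}\,q'+\frac{t_e^2}{t_a^2}\,p'.$$
For $x_e<x_a$ this tends to $f_e$. For $e=a$ it equals $f_a-q'+p'$. For $x_e>x_a$ it tends to $p'$ after division by $t_e^2/t_a^2$. In the limit system the forms of $S\cup\{a\}$ are independent, and $(z,\,f_a(z)+1,\,1)$ is a witness. Now apply Lemma 2.2.

(ii) Here $t_at_b>0$. Substitute $q=q'/t_a$ and $p=p'/(t_at_b)$, so that
$$\hat f_e=f_e-\frac{t_e}{t_a}\,q'+\frac{t_e^2}{t_at_b}\,p'.$$
All elements with $x_a<x_e<x_b$ have sign $-\sigma_a$. We divide by the following positive numbers and pass to the limit.

| element | divisor | limit |
|---|---|---|
| $x_e<x_a$ | $1$ | $f_e$ |
| $e=a$ | $1$ | $f_a-q'$ |
| $x_a<x_e<x_b$ | $-t_e/t_a$ | $q'$ |
| $e=b$ | $t_b/t_a$ | $p'-q'$ |
| $x_e>x_b$ | $t_e^2/(t_at_b)$ | $p'$ |

In the limit system the forms of $S\cup\{a,b\}$ are independent, and $(z,\,f_a(z),\,f_a(z))$ is a witness. Lemma 2.2 applies again. □

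So faces are extended by pairs of equal sign. Frames are extended by pairs of opposite signs.

**Lemma 3.3 (Frames of liftings)**
*Let $B$ be a frame for $c$. Let $a,b\in E$ satisfy $\sigma_a=-\sigma_b$ and $x_a<x_b$, and let $y$ be a number with*
$$x_e+x_b\ <\ y\ <\ x_a+x_b\qquad\text{for all } e\in B.\tag{2}$$
*For all large $T$, the set $B\cup\{a,b\}$ is a frame of the lifting for the form $c+T^yp$.*

**Proof.** By (2), $x_e<x_a<x_b$ for all $e\in B$. Substitute $q=t_bq'/T^y$ and $p=p'/T^y$. Then $c+T^yp=c+p'$, and
$$\hat f_e=f_e-\frac{t_et_b}{T^y}\,q'+\frac{t_e^2}{T^y}\,p'.$$
For $e\in B$ this tends to $f_e$, since $2x_e<x_e+x_b<y$.

Both $-t_at_b/T^y$ and $t_b^2/T^y$ tend to $+\infty$. Divided by the first of these numbers, $\hat f_a$ tends to $q'$. Divided by the second, $\hat f_b$ tends to $p'-q'$. The limit forms are a basis, and
$$c+p'\ =\ c+q'+(p'-q')$$
has positive coordinates in it. Apply Lemma 2.2 to the forms indexed by $B\cup\{a,b\}$. □

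A planar shadow will require the same value of $y$ for all pairs. Condition (2) then asks that the two exponents of each pair lie almost symmetrically about $y/2$. This is the folding.

**Definition 3.4 (Towers)**
Let $\Sigma_0$ be the system on $\mathbb R^1$ with $f_e=\xi_0$ for all $e\in E$. A *tower of height $k$* is a sequence $\Sigma_0,\dots,\Sigma_k$ in which $\Sigma_l$ is a lifting of $\Sigma_{l-1}$, with its own exponents, signs and parameter $T_l$. Thus $\Sigma_k$ consists of the forms
$$\xi_0+\sum_{l=1}^k\big(t_{e,l}^2\,p_l-t_{e,l}\,q_l\big)\qquad(e\in E)$$
on $\mathbb R^{2k+1}$. Each $T_l$ is chosen after $T_1,\dots,T_{l-1}$, large enough for the finitely many applications of Lemmas 3.2 and 3.3 that we make at level $l$.

In $\Sigma_0$ the empty set is a face, and every singleton is a frame for $\xi_0$. The following is Padrol's observation, in our notation.

**Proposition 3.5 (Towers are neighborly)**
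*If $|E|=n>2k$, then the cone $C$ of $\Sigma_k$ is full-dimensional and pointed. Each of its bounded cross-sections is a simple $2k$-polytope with $n$ facets, polar to a neighborly polytope.*

**Proof.** Every $l$-subset of $E$ is a face of $\Sigma_l$. This follows by induction from Lemma 3.2(i), where $a$ is the element of the subset with the largest exponent.

In particular the empty set is a face of $\Sigma_k$, so $C$ is full-dimensional. The forms of $\Sigma_k$ generate the dual cone of $C$, and the witnesses show that it is the cone over a $k$-neighborly polytope $Q$ with $n$ vertices. If $\dim Q<2k$, then $Q$ is a simplex and $n\le2k$, a contradiction. Hence $\dim Q=2k$. So $C$ is pointed, and its cross-sections are polar to the simplicial polytope $Q$. □

## 4 Shadows

### 4.1 The Folded Tower

Fix integers $k\ge2$ and $m>w\ge1$, and put $n:=m+(k-1)w$.

Let $E_1$ be a linearly ordered set with $m$ elements. Obtain the ordered set $E_{l+1}$ from $E_l$ by inserting one new element into each of the $w$ highest gaps between consecutive elements. The set $E:=E_k$ has $n$ elements.

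The *folded tower* uses the following data for its $l$-th lifting.

- The $i$-th smallest element of $E_l$ has sign $+1$ and exponent $2i$.
- For $l<k$, the element of $E_{l+1}$ that was inserted between the $i$-th and the $(i+1)$-st smallest element of $E_l$ has sign $-1$ and exponent $4n+1-2i$.
- All other elements have sign $+1$ and arbitrary distinct exponents larger than $4n$.

Exponents of the first kind are at most $2n$, and those of the second kind lie strictly between $2n$ and $4n$. So all exponents are distinct. Define
$$c_l\ :=\ \xi_0+T_1^{4n}p_1+\dots+T_l^{4n}p_l\qquad(0\le l<k).$$

Call an integer sequence $(j_1,\dots,j_k)$ *admissible* if $1\le j_1\le m$, if $1\le j_l\le2w$ for $l\ge2$, and if
$$j_l\ \ge\ \lceil j_{l+1}/2\rceil+2\qquad\text{for }1\le l<k.\tag{3}$$

**Theorem 4.1 (Shadows of folded towers)**
*Let $n>2k$. There is a simple $2k$-polytope with $n$ facets, polar to a neighborly polytope, that has a planar shadow with at least as many vertices as there are admissible sequences.*

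**Proof.** We may assume that an admissible sequence exists. Given one, let $D_1$ consist of the $j_1$-th largest element of $E_1$. For $l\ge2$, let $D_l$ consist of the $j_l$-th and the $(j_l+1)$-st largest element of $E_l$. Put $B_l:=D_1\cup\dots\cup D_l\subseteq E_l$. We prove by induction on $l$:

(A) All elements of $D_1,\dots,D_{l-1}$ are smaller than both elements of $D_l$. In particular, $\max B_l$ is the $j_l$-th largest element of $E_l$.

(B) $B_l$ is a frame of $\Sigma_{l-1}$ for $c_{l-1}$.

(C) $B_l$ is a face of $\Sigma_l$.

For $l=1$, statements (A) and (B) are clear, and (C) follows from Lemma 3.2(i).

Now pass from $l$ to $l+1$. Put $r:=\lceil j_{l+1}/2\rceil\le w$ and $i:=|E_l|-r$. The new elements of $E_{l+1}$ occupy the places $2,4,\dots,2w$, counted from the top. Hence $D_{l+1}=\{a,b\}$, where $b$ is the element inserted between the $i$-th and the $(i+1)$-st smallest element of $E_l$, and $a$ is one of these two. By (A) and (3), the place of $\max B_l$ in $E_l$, counted from the bottom, is
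$$|E_l|+1-j_l\ \le\ |E_l|-r-1\ =\ i-1 .$$
This proves (A) for $l+1$.

In the $l$-th lifting we have $\sigma_a=+1$, $\sigma_b=-1$ and $x_a<x_b$. For all $e\in B_l$,
$$x_e+x_b\ \le\ 2(i-1)+(4n+1-2i)\ =\ 4n-1,$$
while
$$x_a+x_b\ \ge\ 2i+(4n+1-2i)\ =\ 4n+1.$$
So Lemma 3.3 applies with $y=4n$, and it proves (B) for $l+1$.

In the $(l+1)$-st lifting both $a$ and $b$ have sign $+1$. No other exponent lies between theirs, and by (A) their exponents exceed all those in $B_l$. Lemma 3.2(ii) proves (C) for $l+1$. This completes the induction.

Write the points of $\mathbb R^{2k+1}$ as $(\xi,q_k,p_k)$ with $\xi\in\mathbb R^{2k-1}$, and consider the surjection
$$\pi:\ \mathbb R^{2k+1}\longrightarrow\mathbb R^3,\qquad(\xi,q_k,p_k)\longmapsto(c_{k-1}(\xi),\,q_k,\,p_k).$$
Let $f_e$ denote the forms of $\Sigma_{k-1}$ and $\hat f_e$ those of $\Sigma_k$. By (C), each $B_k$ is a face of size $2k-1$. By (B), $c_{k-1}=\sum_{e\in B_k}\mu_ef_e$ with all $\mu_e>0$. Thus $\sum_{e\in B_k}\mu_e\hat f_e$ is a combination of $c_{k-1}$, $q_k$ and $p_k$, and it vanishes on $\ker\pi$.

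Suppose that the forms $\hat f_e$, $e\in B_k$, vanish at a point of $\ker\pi$. Then $q_k=p_k=0$, so $f_e(\xi)=0$ for $e\in B_k$, and (B) gives $\xi=0$. Hence both conditions of Lemma 2.3 hold.

By (A), the set $B_k$ determines the sequence $(j_1,\dots,j_k)$. So Proposition 3.5 and Lemma 2.3 yield a polytope of the required type whose shadow has a separate edge for each admissible sequence. A polygon has as many vertices as edges. □

### 4.2 Constant Dimension

It remains to count. The numbers $V_k$ enter as volumes. We use Robinson's recurrence [13] (see also Stanley [15]):
$$A_0=1,\qquad A_k=\sum_{i=1}^k(-1)^{i-1}\binom ki2^{i(k-i)}A_{k-i}.$$
Put $W_i:=1/\big(i!\,2^{\binom i2}\big)$. After division by $k!\,2^{\binom k2}$, the recurrence reads
$$V_0=1,\qquad\sum_{i=0}^k(-1)^iW_iV_{k-i}=0\quad(k\ge1).\tag{4}$$

**Lemma 4.2**
*For $k\ge1$, the number $V_k$ is the volume of*
$$U_k:=\{u\in[0,1]^k:\ 2u_l\ge u_{l+1}\text{ for }1\le l<k\},$$
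*and $V_k\ge0.672^k$.*

**Proof.** The part of $[0,1]^i$ in which all $i-1$ inequalities fail has volume $W_i$. Indeed, the substitution $u_l=2^{l-i}v_l$ turns it into the simplex $0\le v_1<\dots<v_i\le1$.

For $0\le i<k$, let $X_i$ be the volume of the part of $[0,1]^k$ in which the first $i$ inequalities fail and the others hold. Put $X_{-1}=X_k=0$ and $\operatorname{vol}U_0=1$. Leaving the $i$-th inequality undecided gives
$$W_i\operatorname{vol}U_{k-i}=X_{i-1}+X_i\qquad(0\le i\le k).$$
The alternating sum of the right-hand sides is zero. So the volumes satisfy (4), and they equal $V_k$.

Consider the entire function $F(z):=\sum_{i\ge0}W_i(-z)^i$. At $z=125/84$ its terms alternate in sign and decrease in absolute value from $i=1$ on. Therefore
$$F(z)\ \le\ 1-z+\frac{z^2}4-\frac{z^3}{48}+\frac{z^4}{1536}-\frac{z^5}{122880}+\frac{z^6}{23592960}\ <\ -6\cdot10^{-6}.$$
Since $F(0)=1$, the function $F$ has a zero $z_0$ with $0<z_0<125/84$.

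Omitting one inequality shows that $V_{k+j}\le V_kV_j$. If $V_kz_0^k<1$ for some $k$, then $\sum_jV_jz_0^j$ converges. By (4), its product with $F(z_0)=0$ would equal $1$, which is impossible. Hence $V_k\ge z_0^{-k}\ge(84/125)^k=0.672^k$. □

**Proof of Theorem 1.3.** (i) Take $w:=\lfloor n/(k+1)\rfloor\ge3$ and $m:=n-(k-1)w\ge2w$. With $j_l=i_l+4$, condition (3) becomes $2i_l\ge i_{l+1}$. So every integer sequence with
$$1\le i_l\le2w-4\quad(1\le l\le k),\qquad 2i_l\ge i_{l+1}\quad(1\le l<k)\tag{5}$$
gives an admissible sequence.

Take a point of $(2w-4)\,U_k$ with positive coordinates and round all its coordinates up. The result satisfies (5), because $2\lceil u_l\rceil$ is an integer that is at least $u_{l+1}$. Each sequence arises in this way from a set of volume at most $1$. Hence (5) has at least $V_k(2w-4)^k$ solutions. Now apply Theorem 4.1 and Lemma 4.2.

(ii) Take $k=2$, $w:=\lfloor n/3\rfloor$ and $m:=n-w>w$. For each $r\in\{1,\dots,w\}$ there are two values of $j_2$ with $\lceil j_2/2\rceil=r$, and each allows $m-r-1$ values of $j_1$. The total is
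$$\sum_{r=1}^w2(m-r-1)\ =\ w(2n-3-3w).$$
This equals $n(n-3)/3$ if $3$ divides $n$, and $(n-1)(n-2)/3$ otherwise. In both cases it is $\lfloor(n-1)(n-2)/3\rfloor$. Finally, $M(4,n)=n(n-3)/2$. □

**Corollary 4.3 (The leading constant)**
*For every fixed $k\ge2$,*
$$\frac1{k!}\ \ge\ \liminf_{n\to\infty}\frac{H_{2\text{-sh}}(2k,n)}{n^k}\ \ge\ V_k\Big(\frac2{k+1}\Big)^k\ >\ \max\Big\{1,\ \frac{1.344^k}3\Big\}\cdot\frac1{k^k}.$$

**Proof.** The first two inequalities follow from Theorems 1.1 and 1.3. For the third, Lemma 4.2 and $(1+1/k)^k<3$ give
$$V_k\Big(\frac{2k}{k+1}\Big)^k\ >\ \frac{1.344^k}3 .$$
The right-hand side exceeds $1$ for $k\ge4$. For $k=2$ and $k=3$ the left-hand side equals $4/3$ and $225/128$, respectively. □

### 4.3 The Diagonal Case

Now let $d\to\infty$, through both parities, with $n/d$ fixed. For $\alpha>2$ put
$$\rho(\alpha)\ :=\ \liminf_{d\to\infty}H_{2\text{-sh}}(d,\lfloor\alpha d\rfloor)^{2/d}.$$
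Write $2\alpha=\lambda w+(1-\lambda)(w-2)$, where $w:=2\lceil\alpha\rceil\ge6$ and $0<\lambda\le1$. Since the logarithm is concave, the best use of Theorem 1.2 is to mix $w$-gons with $(w-2)$-gons. This gives
$$\rho(\alpha)\ \ge\ \rho_0(\alpha):=w^\lambda(w-2)^{1-\lambda}.$$
Note that $\rho_0(\alpha)\le2\alpha$.

**Lemma 4.4**
*For every integer $w\ge3$ and all $k\ge2$,*
$$H_{2\text{-sh}}(2k,(k+1)w)\ \ge\ \theta_w^k,$$
*where $\theta_w:=1.344\,(w-2)$ for $w\ne6$, and $\theta_6:=6.05$. In particular, $\theta_w>w$ for all even $w\ge6$.*

**Proof.** For $w\neq6$ this is Theorem 1.3(i), and $1.344(w-2)>w$ for $w\ge8$.

For $w=6$ we count the solutions of (5) more carefully. Give the values $1,\dots,8$ the weights
$$36,\ 36,\ 30,\ 30,\ 24,\ 24,\ 19,\ 19 .$$
If $\lceil i_{l+1}/2\rceil=1,2,3,4$, then the permitted values of $i_l$ have total weight $218,182,146,116$, respectively. Each of these totals is at least $6.05$ times the weight of $i_{l+1}$. By induction, the weights of the entries $i_1$ of all solutions sum to at least $218\cdot6.05^{k-1}$. Dividing by the largest weight, $36$, we find at least $6.05^k$ solutions. Theorem 4.1 completes the proof. □

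**Corollary 4.5 (The growth rate)**
*For every $\alpha>2$,*
$$\rho(\alpha)>\rho_0(\alpha)\qquad\text{and}\qquad\rho(\alpha)\ge1.344\,(\lfloor2\alpha\rfloor-2).$$

**Proof.** For large $d$, put $k:=\lfloor\lambda d/2\rfloor-3$ and $k':=\lfloor(1-\lambda)d/2\rfloor$. Start from Lemma 4.4 and apply Theorem 1.2 with $s=w-2$ exactly $k'$ times. The resulting polytope has dimension between $d-9$ and $d$, and at most $\alpha d-2w\le\alpha d-12$ facets. At most nine applications of (1) give
$$H_{2\text{-sh}}(d,\lfloor\alpha d\rfloor)\ \ge\ \theta_w^k\,(w-2)^{k'}.$$
Hence $\rho(\alpha)\ge\theta_w^\lambda(w-2)^{1-\lambda}>\rho_0(\alpha)$.

For the second bound, use Lemma 4.4 with $\lfloor2\alpha\rfloor\ge4$ in place of $w$, and with $k=\lfloor d/2\rfloor-3$. This takes at most $\alpha d-8$ facets, and at most seven applications of (1) raise the dimension to $d$. □

### 4.4 Shadows of Higher Dimension

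Folding was needed because a planar shadow allows only one value of $y$ per level. If the projection retains all the coordinates $p_l$, then $y$ may vary from vertex to vertex, and almost all vertices survive.

**Theorem 4.6 (Shadows of more than half the dimension)**
*For $k\ge2$, $k<\ell\le2k$ and $n\ge4k$,*
$$\binom{n-3k}{k}\ \le\ H_{\ell\text{-sh}}(2k,n)\ \le\ M(2k,n).$$
*Hence $H_{\ell\text{-sh}}(2k,n)=n^k/k!+O(n^{k-1})$ for fixed $k$.*

**Proof.** It suffices to treat $\ell=k+1$. Take the tower on $E=\{1,\dots,n\}$ with exponents $x_e=2e$ at every level. Use the signs $(-1)^e$ at odd levels and $(-1)^{\lfloor e/2\rfloor}$ at even levels.

For $a\le n-3$, let $s_l(a)$ be the first element after $a$ that has the same sign as $a$ at level $l$. For odd $l$ this is $a+2$. For even $l$ it is $a+1$ or $a+3$. In all cases, $a$ and $s_l(a)$ have opposite signs at the levels of the other parity.

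There are $\binom{n-3k}k$ sequences $1\le a_1<\dots<a_k\le n-3$ with $a_{l+1}\ge a_l+4$. Fix one, and put $b_l:=s_l(a_l)$. By Lemma 3.2(ii), the set $S:=\{a_1,b_1,\dots,a_k,b_k\}$ is a face of $\Sigma_k$. Therefore so is $B:=S\setminus\{b_1\}$.

Start from the frame $\{a_1\}$ of $\Sigma_0$. At each level $l=1,\dots,k-1$, apply Lemma 3.3 to the pair $a_{l+1},b_{l+1}$ with
$$y_l:=2a_{l+1}+2b_{l+1}-1 .$$
Condition (2) holds, since all elements chosen earlier are smaller than $a_{l+1}$. It follows that $B$ is a frame of $\Sigma_{k-1}$ for $\xi_0+\sum_{l<k}T_l^{y_l}p_l$. The systems $\Sigma_l$ do not depend on the numbers $y_l$, so a single choice of $T_1,\dots,T_k$ works for all sequences.

Let $\pi:\mathbb R^{2k+1}\to\mathbb R^{k+2}$ delete the coordinates $q_1,\dots,q_{k-1}$. The positive combination provided by the frame $B$ involves none of these coordinates, which is condition (a) of Lemma 2.3. Condition (b) follows as in the proof of Theorem 4.1.

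The vertex of $P$ given by $S$ is an endpoint of the preserved edge given by $B$. It is therefore the only preimage of a vertex of the $(k+1)$-polytope $\pi(P)$. Different sequences give different sets $S$, and hence different vertices of $\pi(P)$. □

In dimension $4$, only the planar shadow is left with an unknown leading constant:
$$\Big\lfloor\frac{(n-1)(n-2)}3\Big\rfloor\ \le\ H_{2\text{-sh}}(4,n)\ \le\ \frac{n(n-3)}2\qquad(n\ge5).$$
We do not know whether $1/3$ is the correct constant, or even whether the constant is smaller than $1/2$. For large even $d$ an exponential gap to the Upper Bound Theorem remains. Our method also gives no improvement for $n=2d$, where the Goldfarb cubes have shadows with $2^d$ vertices.
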